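\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}
\title[Gaussian random blocks and Toeplitz relations]
{Gaussian random blocks and approximate Toeplitz relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Lenczewski's theorem that the blocks of
independent complex Gaussian matrices, with independent centered entries and
block-constant variances of order $1/n$, converge in *-moments under partial traces
to a matricial circular system. The number of blocks is fixed, and their relative
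sizes converge, possibly to zero. Integration by parts splits each block into a
creation part and an annihilation part. On polynomials of bounded degree, these
parts nearly satisfy the relations of the limit operators, and the theorem follows
by cancelling one pair of neighboring letters at a time. The proof uses no
partitions, no variance estimates and no results of free probability. It gives an
error bound which does not deteriorate for small blocks.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu [13] showed that free semicircular and circular operators are the limits
of large independent Gaussian matrices. Entries with unequal variances were treated
by Shlyakhtenko [12], and rectangular blocks by Benaych-Georges [5], in both cases by
means of freeness with amalgamation. Lenczewski [8,9] described such limits by
operators on a Hilbert space with several vacuum vectors, one for each diagonal block.

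Our subject is the main theorem of [9], namely [9, Theorem 4.1]. Take independent
$n\times n$ matrices $Y(u,n)$ with independent centered complex Gaussian entries, and
cut each of them into $r^2$ blocks $S_{p,q}(u,n)$ of sizes $n_p\times n_q$. Suppose
that the entries of $S_{p,q}(u,n)$ have variance $v_{p,q}(u)/n$, where
$v_{p,q}(u)=v_{q,p}(u)$, and that $n_q/n\rightarrow d_q\geq 0$. The theorem says that
$$
S_{p,q}(u,n)\longrightarrow \zeta_{p,q}(u)=\wp_{p,q}(u')+\wp_{q,p}(u'')^*
$$
in mixed *-moments under the expected normalized trace of any diagonal block. Here
$u',u''$ are two copies of $u$, and the $\wp_{p,q}$ are matricially free creation
operators with covariances $d_pv_{p,q}(u)$.

In [9], the case when all $d_q$ are positive is deduced from the theorems of
Shlyakhtenko or Voiculescu, and the remaining case is referred to a limiting procedure
from [8]. A proof from first principles can be obtained by either of two standard
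methods. The first is the genus expansion [10, Lecture 22]. It requires the Wick
formula, a count of free indices which singles out the noncrossing pairings, and a
separate expression of the limit moments by colored pairings, as in [9, Lemma 5.1].
The second uses the Schwinger--Dyson equations [1, Section 5.4]. These are quadratic
in the trace, so one has to show that expectations of products of traces factorize
asymptotically, and then to check the equations for the proposed limit. More general
Gaussian models are covered by the interpolation method of [2] and by the
operator-valued results of [7].

We do not compute the moments on either side. Instead, we compare the relations
satisfied by the generators. The proof has three steps.
\begin{enumerate}
\item
The formula which defines $\zeta_{p,q}(u)$ has an exact counterpart for finite $n$.
As an operator on random vectors which are polynomials in the entries and their
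conjugates,
$$
S_{p,q}(u,n)=L_{p,q}(u')+L_{q,p}(u'')^*,
$$
where each $L^*$ is a matrix of partial derivatives. The copies $u'$ and $u''$
correspond to the entries of $Y(u,n)$ and of its adjoint.
\item
On polynomials of degree at most $k$, the products $L^*L$ satisfy the Toeplitz
relations of the products $\wp^*\wp$ up to an error of order
$k/n+\max_p|n_p/n-d_p|$. This takes one commutation and one application of the
Cauchy--Schwarz inequality.
\item
A nonempty word either has zero expectation in both models, because of its first or
last letter, or contains a factor $L^*L$, which can be cancelled.
\end{enumerate}
Each cancellation leaves one shorter word rather than a product of traces, so there
is nothing to factorize. No estimate involves division by $n_q$ or $d_q$, so blocks
of vanishing relative size, even single rows, need no separate treatment.

The ingredients have a history. The splitting of a Gaussian variable into creation
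and annihilation operators is classical, and (3.2) below is a finite-dimensional form
of the isometry formula for the Skorokhod integral [11, Section 1.3]. In physics,
large matrices of bosonic oscillators are known to give rise to Cuntz algebras; see
Halpern and Schwartz [6], whose derivation starts from large $N$ factorization, and
the references given there. The closest work is that of Bandeira, Kunisky,
Nizi\'c-Nikolac, Pesenti and Wang [3]. To obtain upper bounds for norms, they write a
Hermitian Gaussian matrix as $\mathcal{L}+\mathcal{L}^*$ on vector-valued polynomials
and control $\mathcal{L}^*\mathcal{L}$ by the number operator. Our Lemma 3.2 is a
polarized block version of their estimate (compare [3, Proposition 1.3 and Section 2]).
It is also well known that exact Toeplitz relations determine vacuum moments by
induction; see, for instance, [4, Remark 2.5]. Our contribution is to run this
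induction with the approximate relations, from a single coordinate vector, which
proves the whole limit theorem. None of the results cited above is used in the proof.

The paper has three further sections. Section 2 contains the definition of the limit
operators and their relations. In Section 3, we derive the corresponding relations
for random blocks. The limit theorem and its consequences are proved in Section 4.

Throughout, $[r]=\{1,\ldots,r\}$, and inner products are linear in the first argument.

\section{Matricially free creation operators}

We begin with the definitions from [8,9]. Fix $r\in\mathbb{N}$ and a finite set
$\mathcal{U}$, and let $\widetilde{\mathcal{U}}$ consist of two distinct copies
$u',u''$ of each $u\in\mathcal{U}$. For each $u$, let $B(u)=(b_{p,q}(u))$ be an
$r\times r$ matrix with nonnegative entries, and put $B(u')=B(u'')=B(u)$.

\begin{Definition}
{\rm The {\it matricially free Fock space of tracial type} is the Hilbert space
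$\mathcal{M}$ whose orthonormal basis consists of vectors $\Omega_1,\ldots,\Omega_r$
and of the tensors
$$
e_{p_1,p_2}(s_1)\otimes e_{p_2,p_3}(s_2)\otimes\ldots\otimes e_{p_m,p_{m+1}}(s_m),
$$
where $m\geq1$, $p_i\in[r]$ and $s_i\in\widetilde{\mathcal{U}}$. We write $P_q$ for
the orthogonal projection onto the closed span of $\Omega_q$ and of the tensors with
$p_1=q$, and we put $\Psi_q(a)=\langle a\Omega_q,\Omega_q\rangle$.}
\end{Definition}

\begin{Definition}
{\rm The {\it matricially free creation operator} $\wp_{p,q}(s)$ maps each basis
vector $\xi$ in the range of $P_q$ to
$$
\sqrt{b_{p,q}(s)}\;e_{p,q}(s)\otimes\xi,
$$
where $e_{p,q}(s)\otimes\Omega_q$ means $e_{p,q}(s)$, and maps the other basis
vectors to zero. The {\it matricial circular operators} are
\begin{equation}
\zeta_{p,q}(u)=\wp_{p,q}(u')+\wp_{q,p}(u'')^*.
\end{equation}}
\end{Definition}

For a triple $\alpha=(p,q,s)$, we abbreviate $\wp_{p,q}(s)$ and $b_{p,q}(s)$ to
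$\wp_\alpha$ and $b_\alpha$, and similarly for other objects with these indices.

\begin{Proposition}
For any triples $\alpha=(p,q,s)$ and $\beta$, and any $t\in[r]$,
\begin{equation}
\wp_\alpha=P_p\wp_\alpha P_q,\qquad \wp_\alpha^*\Omega_t=0,\qquad
\wp_\alpha^*\wp_\beta=\delta_{\alpha,\beta}\,b_\alpha P_q.
\end{equation}
\end{Proposition}
{\it Proof.}
The operator $\wp_\alpha$ is $\sqrt{b_\alpha}$ times a partial isometry with initial
projection $P_q$, whose range is spanned by the tensors beginning with $e_\alpha$.
This range lies in that of $P_p$. It is orthogonal to every $\Omega_t$ and to the
ranges associated with the other triples.
\hfill $\blacksquare$\\

We refer to the last identity in (2.2) as the {\it Toeplitz relations}.

\section{Random blocks as differential operators}

Let us fix the random matrix model and the space on which it will act.
\begin{enumerate}
\item
For each $n\geq r$, the set $[n]$ is partitioned into nonempty intervals
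$N_1,\ldots,N_r$ of lengths $n_1,\ldots,n_r$, and $n_q/n\rightarrow d_q\geq0$ as
$n\rightarrow\infty$. We put
$$
D={\rm diag}(d_1,\ldots,d_r),\qquad \rho_n=\max_{q}\left|\frac{n_q}{n}-d_q\right|,
$$
and denote by $D_q$ the projection of $\mathbb{C}^n$ onto the coordinates in $N_q$.
The {\it partial traces} of an $n\times n$ random matrix $X$ are
$$
\tau_q(n)(X)=\frac{1}{n_q}\sum_{j\in N_q}\mathbb{E}X_{j,j}.
$$
\item
Let $z_{i,j}(u)$, where $i,j\in[n]$ and $u\in\mathcal{U}$, be independent complex
random variables with density $\pi^{-1}e^{-|z|^2}$. Given symmetric $r\times r$
matrices $V(u)=(v_{p,q}(u))$ with nonnegative entries, let
$$
Y_{i,j}(u,n)=\sqrt{v_{p,q}(u)/n}\;z_{i,j}(u)\quad{\rm for}\;\;(i,j)\in N_p\times N_q.
$$
The {\it blocks} of $Y(u,n)$ are $S_{p,q}(u,n)=D_pY(u,n)D_q$. From now on,
$V(u')=V(u'')=V(u)$ and $B(u)=DV(u)$, that is, $b_{p,q}(u)=d_pv_{p,q}(u)$.
\item
We list the Gaussian variables together with their conjugates as
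$$
x_{i,j}(u')=z_{i,j}(u),\qquad x_{i,j}(u'')=\overline{z_{j,i}(u)}.
$$
Let $\mathcal{X}$ be the set of these $2n^2|\mathcal{U}|$ variables, and let
$\mathcal{P}$ be the space of complex polynomials in them, with the inner product
$\langle f,g\rangle=\mathbb{E}(f\overline{g})$. For $x\in\mathcal{X}$, we denote by
$\partial_x$ the formal partial derivative with respect to $x$; thus $\partial_x$ and
$\partial_{\overline{x}}$ are the Wirtinger derivatives. If $x=x_{i,j}(s)$, we write
$\partial_{i,j}(s)$ for $\partial_x$.
\item
Matrices act on the space $\mathcal{P}^n$ of column vectors, with the inner product
$\langle f,g\rangle=\sum_i\langle f_i,g_i\rangle$. The degree of a vector is the
largest degree of its components. All operators below, as well as their adjoints, map
polynomials to polynomials, so no questions of domain arise.
\end{enumerate}

The first lemma collects the standard facts about Gaussian variables which we need.

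\begin{Lemma}
For any $x,y\in\mathcal{X}$ and $f,g\in\mathcal{P}$,
\begin{align}
\partial_x^*&=x-\partial_{\overline{x}},\\
\langle\partial_y^*f,\partial_x^*g\rangle
&=\delta_{x,y}\langle f,g\rangle+\langle\partial_xf,\partial_yg\rangle,\\
\sum_{x\in\mathcal{X}}\|\partial_xf\|^2&\leq k\|f\|^2\quad{\it if}\;\;\deg f\leq k.
\end{align}
\end{Lemma}
{\it Proof.}
Integration by parts against $e^{-x\overline{x}}$ gives
$\mathbb{E}(\partial_xh)=\mathbb{E}(\overline{x}h)$ for $h\in\mathcal{P}$. Taking
$h=f\overline{g}$, we obtain (3.1). Since derivatives commute, it follows that
$\partial_x\partial_y^*=\delta_{x,y}+\partial_y^*\partial_x$, which is (3.2).
Finally, the operator
$$
\sum_x\partial_x^*\partial_x=\sum_xx\partial_x-\sum_x\partial_{\overline{x}}\partial_x
$$
multiplies each monomial by its degree, up to terms of lower degree. On the
finite-dimensional space of polynomials of degree at most $k$, it is therefore
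triangular with eigenvalues in $\{0,\ldots,k\}$. It is also self-adjoint, which
gives (3.3).
\hfill $\blacksquare$

\begin{Definition}
{\rm By $L_{p,q}(s)$ we denote the operator on $\mathcal{P}^n$ given by the
$n\times n$ matrix whose $(i,j)$ entry is
$$
\sqrt{v_{p,q}(s)/n}\;\partial_{i,j}(s)^*
$$
if $(i,j)\in N_p\times N_q$, and zero otherwise.}
\end{Definition}

Note that $L_\alpha$ raises the degree by at most one, whereas $L_\alpha^*$ is a
matrix of derivatives and does not raise it.

\begin{Proposition}
For any $\alpha=(p,q,s)$, we have $L_\alpha=D_pL_\alpha D_q$, and $L_\alpha^*$
vanishes on constant vectors. Moreover, as operators on $\mathcal{P}^n$,
\begin{equation}
S_{p,q}(u,n)=L_{p,q}(u')+L_{q,p}(u'')^*.
\end{equation}
\end{Proposition}
{\it Proof.}
The first two assertions follow from the definition. In (3.4), the entries of both
sides vanish outside $N_p\times N_q$. If $(i,j)\in N_p\times N_q$ and $z=z_{i,j}(u)$,
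then, as $V(u)$ is symmetric, the $(i,j)$ entry on the right is $\sqrt{v_{p,q}(u)/n}$
times
$$
\partial_{i,j}(u')^*+\partial_{j,i}(u'')=\partial_z^*+\partial_{\overline{z}}=z,
$$
by (3.1).
\hfill $\blacksquare$\\

Thus (2.1) and the first two identities in (2.2) have exact counterparts for every
$n$. The Toeplitz relations hold approximately.

\begin{Lemma}
Suppose that all $v_{p,q}(u)$ are at most one, and let $f,g\in\mathcal{P}^n$ have
degree at most $k$. Then, for any triples $\alpha=(p,q,s)$ and $\beta$,
\begin{equation}
\left|\langle L_\alpha^*L_\beta f,g\rangle
-\delta_{\alpha,\beta}\,b_\alpha\langle D_qf,g\rangle\right|
\leq\left(\rho_n+\frac{k}{n}\right)\|f\|\,\|g\|.
\end{equation}
If also $k\leq n$, then $\|L_\alpha f\|\leq2\|f\|$ and $\|L_\alpha^*f\|\leq2\|f\|$.
\end{Lemma}
{\it Proof.}
Let $\beta=(\tilde p,\tilde q,\tilde s)$. If $\tilde p\neq p$, both terms on the left
of (3.5) are zero. If $\tilde p=p$, then (3.2) gives
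\begin{align*}
\langle L_\beta f,L_\alpha g\rangle
&=\frac{\sqrt{v_\alpha v_\beta}}{n}\sum_{i,j,l}
\langle\partial_{i,l}(\tilde s)^*f_l,\partial_{i,j}(s)^*g_j\rangle\\
&=\delta_{\alpha,\beta}\,\frac{n_p}{n}\,v_\alpha\langle D_qf,g\rangle
+\frac{\sqrt{v_\alpha v_\beta}}{n}\sum_{i,j,l}
\langle\partial_{i,j}(s)f_l,\partial_{i,l}(\tilde s)g_j\rangle,
\end{align*}
with summation over $i\in N_p$, $j\in N_q$ and $l\in N_{\tilde q}$. The coefficient
$n_pv_\alpha/n$ differs from $b_\alpha$ by at most $\rho_n$. By the Cauchy--Schwarz
inequality and by (3.3), applied to each $f_l$ and each $g_j$, the modulus of the
last sum is at most
$$
\Big(\sum_l\sum_{i,j}\|\partial_{i,j}(s)f_l\|^2\Big)^{1/2}
\Big(\sum_j\sum_{i,l}\|\partial_{i,l}(\tilde s)g_j\|^2\Big)^{1/2}
\leq k\,\|f\|\,\|g\|.
$$
This proves (3.5).

If $k\leq n$, then $b_\alpha$, $\rho_n$ and $k/n$ are all at most one, so (3.5) with
$\beta=\alpha$ and $g=f$ yields $\|L_\alpha f\|\leq2\|f\|$. This bound applies also
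to $h=L_\alpha^*f$, and therefore
$\|h\|^2=\langle f,L_\alpha h\rangle\leq2\|f\|\,\|h\|$.
\hfill $\blacksquare$

\section{Asymptotics under partial traces}

We can now prove [9, Theorem 4.1], together with a rate of convergence.

\begin{Theorem}
Let $S_{p,q}(u,n)$ be the blocks of the independent Gaussian matrices of Section 3,
with symmetric variance matrices $V(u)$ and asymptotic dimensions
$d_1,\ldots,d_r\geq0$. Let $\zeta_{p,q}(u)$ be the matricial circular operators
associated with $B(u)=DV(u)$. For $m\geq1$ and any $p_i,q_i\in[r]$,
$u_i\in\mathcal{U}$ and $\epsilon_i\in\{1,*\}$, put
\begin{align*}
X(n)&=S_{p_1,q_1}(u_1,n)^{\epsilon_1}\ldots S_{p_m,q_m}(u_m,n)^{\epsilon_m},\\
Z&=\zeta_{p_1,q_1}(u_1)^{\epsilon_1}\ldots\zeta_{p_m,q_m}(u_m)^{\epsilon_m}.
\end{align*}
Then, for every $q\in[r]$,
$$
\lim_{n\rightarrow\infty}\tau_q(n)(X(n))=\Psi_q(Z).
$$
More precisely, if $v$ is the largest entry of the matrices $V(u)$, then for all
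$n\geq\max\{m,r\}$ and all $j\in N_q$,
\begin{equation}
\left|\mathbb{E}X(n)_{j,j}-\Psi_q(Z)\right|
\leq4^mv^{m/2}\left(\rho_n+\frac{m}{n}\right).
\end{equation}
\end{Theorem}
{\it Proof.}
It is enough to prove (4.1), since we can then average over $j\in N_q$ and use
$\rho_n\rightarrow0$. Both sides of (4.1) are homogeneous of degree $m/2$ in the
variances, so we may assume that $v=1$. Put $\theta=\rho_n+m/n$ and regard the $j$th
coordinate vector $\mathbf{e}$ of $\mathbb{C}^n$ as a constant element of
$\mathcal{P}^n$. Then $\mathbb{E}X(n)_{j,j}=\langle X(n)\mathbf{e},\mathbf{e}\rangle$.

Consider words $w$ in the letters $\alpha$ and $\alpha^*$, where $\alpha$ runs over
all triples. Let $w(L)$ and $w(\wp)$ be the operators obtained by substituting
$L_\alpha$ and $\wp_\alpha$ for $\alpha$, and their adjoints for $\alpha^*$, and set
$$
\Delta(w)=\langle w(L)\mathbf{e},\mathbf{e}\rangle
-\langle w(\wp)\Omega_q,\Omega_q\rangle.
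$$
By (2.1) and (3.4), the difference in (4.1) is a sum of $2^m$ terms $\Delta(w)$ with
$w$ of length $m$. Hence it suffices to show that
$$
|\Delta(w)|\leq2^k\theta\quad\mbox{for every word $w$ of length $k\leq m$.}
$$

We use induction on $k$. If $w$ is empty, both terms of $\Delta(w)$ equal one. If $w$
begins with an unstarred letter or ends with a starred one, both terms vanish, since
$L_\alpha^*\mathbf{e}=0$ and $\wp_\alpha^*\Omega_q=0$. Any other word begins with a
starred letter and ends with an unstarred one, so it can be written as
$$
w=w_1\alpha^*\beta w_2,\qquad\alpha=(p,t,s).
$$
The vectors $f=w_2(L)\mathbf{e}$ and $g=w_1(L)^*\mathbf{e}$ have degree at most $m$,
and repeated use of the norm bounds in Lemma 3.2 gives $\|f\|\,\|g\|\leq2^{k-2}$.
By (3.5), replacing $L_\alpha^*L_\beta$ with $\delta_{\alpha,\beta}b_\alpha D_t$
changes the first term of $\Delta(w)$ by at most $2^{k-2}\theta$. By (2.2), replacing
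$\wp_\alpha^*\wp_\beta$ with $\delta_{\alpha,\beta}b_\alpha P_t$ does not change the
second term.

The vectors $w_2(L)\mathbf{e}$ and $w_2(\wp)\Omega_q$ lie in the ranges of $D_c$ and
$P_c$, respectively, for the same index $c$. Indeed, $c=q$ if $w_2$ is empty, and
otherwise $c$ is read off from the first letter of $w_2$, by Propositions 2.1 and 3.1.
Thus $D_t$ and $P_t$ act on these vectors as the same scalar $\delta_{t,c}$, and
$$
\left|\Delta(w)-\delta_{\alpha,\beta}\,\delta_{t,c}\,b_\alpha\,\Delta(w_1w_2)\right|
\leq2^{k-2}\theta.
$$
Since $0\leq b_\alpha\leq1$ and $|\Delta(w_1w_2)|\leq2^{k-2}\theta$ by the inductive
hypothesis, we conclude that $|\Delta(w)|\leq2^k\theta$.
\hfill $\blacksquare$

\begin{Corollary}
In the setting of Theorem 4.1, the blocks $S_{p,q}(u,n)$ and the projections $D_p$
converge jointly to the operators $\zeta_{p,q}(u)$ and $P_p$, in mixed *-moments
under each partial trace. In particular, for $p\neq q$ and any
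$a_1,\ldots,a_r\in\mathbb{C}$,
\begin{align*}
S_{p,q}(u,n)+S_{q,p}(u,n)&\longrightarrow\zeta_{p,q}(u)+\zeta_{q,p}(u),\\
Y(u,n)+\sum_ta_tD_t&\longrightarrow\sum_{t,c}\zeta_{t,c}(u)+\sum_ta_tP_t.
\end{align*}
\end{Corollary}
{\it Proof.}
We have $S_{p,q}(u,n)=D_pS_{p,q}(u,n)D_q$ and $\zeta_{p,q}(u)=P_p\zeta_{p,q}(u)P_q$.
Hence, in a product containing a block or its adjoint, the projections can be deleted
at the cost of a factor $0$ or $1$, which is the same in both models. For products of
projections alone, we use $\tau_q(n)(D_p)=\delta_{p,q}=\Psi_q(P_p)$. The displayed
limits follow by multilinearity.
\hfill $\blacksquare$\\

The first of these limits gives [9, Corollary 4.1] on symmetric blocks. The second,
taken under $\tau_1(n)$ with $r=2$, $d_1=0$, $d_2=1$ and $v_{2,1},v_{2,2}>0$, is the
random matrix model of [9, Section 8] for circular free Meixner distributions.

\begin{Remark}
{\rm Two assumptions of the model can be relaxed with little change in the proof.
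\begin{enumerate}
\item
The symmetry of $V(u)$ was used only for (3.4). If it fails, let $V(u')=V(u)$, let
$V(u'')$ be the transpose of $V(u)$, and define the creation operators with
$B(s)=DV(s)$ for $s\in\widetilde{\mathcal{U}}$. Then (3.4) and Theorem 4.1 remain
valid, with $\zeta_{p,q}(u)$ given by (2.1).
\item
The convergence does not require the entries to be rotation invariant. Suppose that
the $z_{i,j}(u)$ are independent and centered, with jointly Gaussian real and
imaginary parts and $\mathbb{E}|z_{i,j}(u)|^2=1$; for instance, they may be real.
Write them as complex linear forms in independent standard real Gaussian variables
$\gamma_a$, and let $\mathcal{P}$ consist of the complex polynomials in the
$\gamma_a$. For $x=\sum_ac_a\gamma_a$, put
$\partial_x=\sum_a\overline{c_a}\,\partial/\partial\gamma_a$.

Then (3.1) still holds, and (3.2) holds with $\mathbb{E}(\overline{x}y)$ in place of
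$\delta_{x,y}$. The proof of (3.3) applies to the variables $\gamma_a$. For fixed
$s$, the $x_{i,j}(s)$ are orthonormal, so Bessel's inequality gives
$\sum_{i,j}\|\partial_{i,j}(s)f\|^2\leq k\|f\|^2$ when $\deg f\leq k$, which is all
that Lemma 3.2 uses of (3.3). Finally,
$\mathbb{E}(\overline{x_{i,j}(s)}\,x_{i,l}(\tilde s))$ can differ from
$\delta_{j,l}\delta_{s,\tilde s}$ only if $i=j=l$ and $\{s,\tilde s\}=\{u',u''\}$ for
some $u$, and then by at most one in modulus. Hence Lemma 3.2 holds with $k+1$ in
place of $k$, both in (3.5) and in the condition $k\leq n$. Consequently, (4.1) holds
for $n\geq\max\{m+1,r\}$ with $(m+1)/n$ in place of $m/n$.
\end{enumerate}}
\end{Remark}

\end{document}
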